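# Every Problem in PPAD Is Equivalent to a Fixed Network Game

Claude

*Autonomous unpublished manuscript*

**Abstract**

A network game fixes finitely many kinds of players, their actions, and their pairwise payoffs. The input is the unweighted graph on which the players interact. We prove that for every problem in PPAD there is a network game whose Nash equilibrium problem is polynomial-time Turing equivalent to it, for every additive error between $0$ and $1/100$. The hard instances are bipartite and have degree at most 3.

Consequently, unless PPAD = FP, some network games are neither tractable nor PPAD-hard, and it is undecidable which ones are tractable.

We prove the same equivalence for pure equilibria of two-player concave Bayesian games, with an arbitrary finite common prior as input. Finally, it is unconditionally undecidable whether such a game has pure approximate ex ante equilibria on every standard Borel type space.

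## 1 Introduction

Finding a Nash equilibrium is PPAD-complete [DGP09, CDT09]. Rubinstein [Rub18] showed that this persists for a constant additive error, in bipartite polymatrix games of degree 3. With constant error, the payoffs can be rounded to a finite list. A fixed, finite catalogue of local interactions is therefore already hard, and the whole instance is encoded in who interacts with whom.

This matches how games on networks are used: a model specifies the local incentives once, and is then applied to many networks. Some models are tractable, for example those with zero-sum interactions [CD11]. One would like to know all of them. *Which local interactions make equilibrium computable on every network?*

For constraint satisfaction, the corresponding question has a complete answer. Every finite constraint language is in P or NP-complete, according to a decidable criterion [Sch78, Bul17, Zhu20]. We show that Nash equilibrium behaves in the opposite way.

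**Network games** A network game consists of a finite set of *kinds*, a finite action set for each kind, and rational payoff tables $b_\kappa$ and $A_{\kappa,\kappa'}$ with entries in $[-1,1]$. An *instance* is a finite simple graph with a kind $\kappa(v)$ at each vertex. The payoff of $v$ is

$$b_{\kappa(v)}(s_v)+\sum_{w\sim v}A_{\kappa(v),\kappa(w)}(s_v,s_w).$$

For a fixed game $\mathcal G$, the problem $\epsilon$-Nash$(\mathcal G)$ asks for an $\epsilon$-approximate mixed equilibrium of a given instance.

### Our results

**Theorem 1.** *For every $\Pi\in$ PPAD there is a network game $\mathcal G$, computable from a verifier for $\Pi$, with the following properties.*

1. *On every instance, an exact pure Nash equilibrium can be found in polynomial time with non-adaptive queries to $\Pi$.*
2. *$\Pi$ reduces to $(1/100)$-Nash$(\mathcal G)$ on bipartite instances of degree at most 3.*

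*In particular, $\epsilon$-Nash$(\mathcal G)$ is equivalent to $\Pi$ for every $\epsilon\in[0,1/100]$.*

For example, one fixed network game is equivalent to solving simple stochastic games, and another is complete for continuous local search. Both problems lie in PPAD [EY10, DP11]. The number of actions depends on $\Pi$, but the error and the degree do not.

If we allow a larger degree, one kind of player is enough.

**Corollary 1** (Identical players)**.** *Theorem 1 holds for games with a single kind, with degree at most 26 in place of 3 and a smaller absolute constant in place of $1/100$.*

The next two corollaries rule out both parts of a classification like the one for constraint satisfaction.

**Corollary 2** (No dichotomy)**.** *If PPAD $\ne$ FP, there is a network game $\mathcal G$ such that, for every $\epsilon\in[0,1/100]$, $\epsilon$-Nash$(\mathcal G)$ is neither in FP nor PPAD-hard.*

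**Corollary 3** (No effective criterion)**.** *If PPAD $\ne$ FP, the set of games for which $(1/100)$-Nash$(\mathcal G)$ is in FP is not recursively enumerable. Neither is the set for which it is PPAD-hard.*

Thus any effective list of tractable classes misses a tractable game, and any effective list of hardness criteria misses a hard one. The complexity can also pass through prescribed stages as the error decreases.

**Corollary 4** (Dependence on the error)**.** *Let $\Pi_1,\dots,\Pi_r\in$ PPAD, each reducing to the next. There is a network game $\mathcal G$ such that $10^{-4j}$-Nash$(\mathcal G)$ is equivalent to $\Pi_j$ for every $j$.*

Rubinstein also applied his theorem to two-player Bayesian games. There the network is a prior over pairs of types, so its edges carry arbitrary weights. We handle arbitrary priors for pure equilibria of *concave* games, in which actions lie in a cube and payoffs are concave in one's own action.

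**Theorem 2** (Arbitrary priors)**.** *For every $\Pi\in$ PPAD there is a two-player concave Bayesian game with the following property. For every $\epsilon\in[0,1/400]$, finding a pure interim $\epsilon$-equilibrium on a given finite type space is equivalent to $\Pi$.*

On infinite type spaces, even approximate equilibria may fail to exist [Hel14, ST18]. For concave games, the payoffs that guarantee pure approximate equilibria cannot be recognized by any algorithm.

**Theorem 3** (Existence)**.** *It is undecidable whether a given two-player concave Bayesian game has a pure ex ante $\epsilon$-equilibrium on every standard Borel type space, for every $\epsilon>0$.*

We do not settle the case of mixed equilibria of finite-action games with arbitrary edge weights. Section 2 explains the obstacle. Our payoff tables are also entirely fixed, so the results do not cover models in which the input may give each player arbitrary action costs.

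### 1.1 Related works

**Hardness and classification** We use Pure-Circuit, the sharpened form of Rubinstein's generalized circuit problem due to Deligkas, Fearnley, Hollender and Melissourgos [DFHM22]. Classification results are known for particular families, such as public goods games [GN22] and network Cournot competition [HM26]. Existing hardness proofs reduce every PPAD problem to a game. The new direction in Theorem 1 is the converse reduction, which must work on all graphs.

**Classes without a dichotomy** Feder and Vardi [FV98] showed that several extensions of finite-domain constraint satisfaction contain a problem equivalent to each problem in NP. Bodirsky and Grohe [BG08] obtained a similar result for infinite domains. These are the closest precedents for our statement, and we use Ladner's argument [Lad75] in the same way. Our setting has two additional difficulties: a game cannot reject an instance, and its players may randomize.

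**Techniques** Encoding computations by local constraints on a grid is classical; see Naor and Stockmeyer [NS95] for undecidability results of this kind. Escaping from a malformed grid by pointing to an error is a technique of distributed computing [BBOS18]. Asking for a solution to either of two instances is the device behind the complete problem for PPAD $\cap$ PLS in [DP11]. Section 7 uses the two-pass greedy coloring of Kreutzer et al. [KOS+17].

**Bayesian games** Milgrom and Weber [MW85] gave conditions on the prior that ensure existence. Simon and Tomkowicz [ST18] constructed a three-player game with no approximate ex ante equilibrium, using a parity rule on a binary tree. Section 8 adapts that rule. We analyze it by a continuity argument in the style of Gamarnik and Sudan [GS14].

## 2 Proof overview

Our game has *workers* and *guards*. The workers can simulate any Pure-Circuit instance, so on their own they form a PPAD-complete game. We give them an escape: if every neighbor of a worker *claims* that a certificate has been found, then claiming is a best response for her too.

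The guards make this claim costly unless it is true. On a grid that encodes an input $x$, they can all claim only by writing down a solution of $\Pi$ on $x$, together with its verification. We attach such a grid to a circuit that encodes the same input. An approximate equilibrium then solves either $\Pi$ or the circuit, and both outcomes solve $\Pi$.

For the converse, we must make everyone claim on *every* graph, including graphs on which the guards are wired into an unsatisfiable system. Section 4 gives a local rule under which each guard either lies in a true rectangular grid or can prove that she does not. In the first case a query to $\Pi$ supplies the certificate. Section 5 enforces the rule by pairwise payoffs and shows that randomizing cannot forge a certificate.

With arbitrary priors, a guard must also be able to prove that she faces a population of light neighbors rather than one heavy neighbor. Section 7 achieves this with a constant number of names. This step needs pure strategies, because a single randomizing neighbor looks exactly like a population.

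## 3 Preliminaries

A total search problem $\Pi$ has a polynomial-time verifier, and every input has a solution of polynomially bounded length. A *reduction* maps inputs forward and solutions back in polynomial time. Two problems are *equivalent* if each can be solved in polynomial time with an oracle for the other, whichever solutions the oracle returns.

The *regret* of a player is the most she can gain by deviating. In an $\epsilon$-approximate equilibrium, every regret is at most $\epsilon$.

### 3.1 The Pure-Circuit problem

An instance is a set of nodes and gates, possibly with cycles. Each node is the output of exactly one gate, and the nodes of a gate are distinct. A solution assigns a value in $\{0,1,\bot\}$ to each node, subject to these constraints:

- A NOT gate (one input) or NOR gate (two inputs) outputs 1 if all its inputs are 0, and outputs 0 if some input is 1.
- A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

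The *interaction graph* joins the inputs of each gate to its outputs.

**Theorem.** ([DFHM22, Corollary 2.3]) *Pure-Circuit with these gates is PPAD-complete, even when every node is the input of exactly one gate and the interaction graph is bipartite.*

### 3.2 Concave Bayesian games

A concave Bayesian game has a finite set of kinds, a cube of actions, and a payoff function $u(\alpha,\kappa;\alpha',\kappa')$. Unprimed arguments belong to the player and primed arguments to her opponent. The function is continuous, piecewise polynomial with rational coefficients, and concave in $\alpha$. In our constructions it is affine in $\alpha$.

A *type space* is a probability measure on a product $T_1\times T_2$ of standard Borel spaces, with a Borel assignment of kinds to types. We write $P_v$ for the belief of type $v$ about the opposing type. In finite type spaces, all types have positive probability.

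A pure strategy is a measurable map from types to actions. A profile is an *interim* $\epsilon$-equilibrium if every type has conditional regret at most $\epsilon$. It is an *ex ante* $\epsilon$-equilibrium if each player's expected conditional regret is at most $\epsilon$.

## 4 From search problems to local certificates

### 4.1 Boards and views

A *guard kind* is a triple in $\{L,R\}\times\mathbb Z_3\times\{0,1,\#\}$, consisting of a side, a residue and a letter. A pair of kinds $(R,r,\cdot)$ and $(L,r',\cdot)$, in either order, has *class* $r'-r\in\mathbb Z_3$. Other pairs have no class.

A *board* is a graph whose vertices have guard kinds and whose edges all have a class, together with a set of *void* vertices. This set must include every vertex with two edges of the same class. The *status* of a vertex is "void" if it is void, and otherwise is the set of classes of its edges.

For a non-void vertex $v$, let $va$ be its neighbor along class $a$, if there is one. In all other cases $va$ is undefined. Iterating defines $v\omega$ for words $\omega$ over $\mathbb Z_3$.

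Suppose the vertices carry labels from a finite alphabet. The *view* of $v$ records, for each word $\omega$ of length at most 4, the kind, status and label of $v\omega$, or that $v\omega$ is undefined. Its entry at the empty word is its *root*.

We also consider views as abstract tables. We require the root to be defined, and the entry at $\omega a$ to be defined exactly when the entry at $\omega$ is defined, is non-void, and has $a$ in its status. A *rule* is a set of *allowed* views. A *certificate* is a labeling under which every vertex has an allowed view.

Say that a view $\mu'$ *continues* $\mu$ along $a$ if $\mu(a\omega)=\mu'(\omega)$ whenever $|\omega|\le3$.

**Fact 1.** *On a board without void vertices, give each vertex an allowed view whose root has the correct kind and status. Suppose that along every edge, each endpoint's view continues the other's. Then the root labels form a certificate.*

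*Proof.* By induction on $|\omega|$, the entry at $\omega$ of each given view equals the entry of the true view. □

The *wall* $W(x,m)$, for $m>|x|$, has vertices $L(i,j)$ and $R(i,j)$ for $0\le i,j<m$, both with residue $i+2j$. The vertex $R(i,j)$ is adjacent to $L(i,j)$, $L(i+1,j)$ and $L(i,j+1)$, whenever these exist. These edges have classes 0, 1 and 2. The letters of $L(0,0),L(1,0),\dots$ spell $x$, and all other letters are $\#$. No vertex is void. The wall is connected and bipartite, with degree at most 3.

**Proposition 1.** *For every total search problem $\Pi$ there are a rule, computable from its verifier, and a polynomial $m$ such that:*

1. *a certificate for any finite board can be found in polynomial time with non-adaptive queries to $\Pi$;*
2. *any certificate for $W(x,m(|x|))$ yields, in polynomial time, a solution of $\Pi$ on $x$.*

The rest of this section proves the proposition.

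### 4.2 The rule

Call the vertices on side $L$ *cells*. The four *directions* are the words

$$\mathsf E=01,\qquad \mathsf W=10,\qquad \mathsf N=02,\qquad \mathsf S=20.$$

On a wall they move between adjacent cells in the expected way. A cell $p$ is *faulty* if one of the following holds.

- **(F1)** Some defined $p\omega$ with $|\omega|\le4$ is void or has no edge of class 0.
- **(F2)** For some $X\in\{\mathsf E,\mathsf W\}$ and $Y\in\{\mathsf N,\mathsf S\}$, both $pX$ and $pY$ are defined, but $pXY$ and $pYX$ are not both defined and equal.

A view does not reveal whether two vertices are equal. Each label therefore includes one of 1000 *colors*. A cell is *visibly faulty* if (F1) holds, or if (F2) holds with "equal" replaced by "of equal color". This depends only on the view, and it implies that the cell is faulty.

Let $M$ be a deterministic machine with a one-way infinite tape that has an input track, a guess track and a scratch track. The first two are over $\{0,1,\#\}$. Let $x$ and $y$ be their longest $\#$-free prefixes. The machine halts within a polynomial number $t(|x|)$ of steps, and rejects exactly when $y$ is not a solution for $x$. It rejects an overlong $y$ without reading all of it. It never moves left of the first square, and stays in place after halting.

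A *tile* is a tape symbol together with either a state of $M$ or "no head". A label consists of a color, a tile, and four bits $\beta_{\mathsf E},\beta_{\mathsf W},\beta_{\mathsf N},\beta_{\mathsf S}$.

The rule allows every view rooted on side $R$. At a cell $p$ it requires the following.

- **(R1)** If $\beta_X(p)=1$ for $X\in\{\mathsf E,\mathsf W\}$, then $p$ is visibly faulty, or $pX$ is defined and $\beta_X(pX)=1$.
- **(R2)** If $\beta_Y(p)=1$ for $Y\in\{\mathsf N,\mathsf S\}$, then $\beta_{\mathsf E}(p)=1$, or $\beta_{\mathsf W}(p)=1$, or $pY$ is defined and $\beta_Y(pY)=1$.
- **(R3)** If $\beta_{\mathsf N}(p)=\beta_{\mathsf S}(p)=0$, then the tile of $p$ does not contain the rejecting state, and:
  - If $p\mathsf S$ is undefined, the tile has the letter of $p$ on its input track and a blank scratch track. It carries the initial state if $p\mathsf W$ is undefined, and no head otherwise.
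  - If $p\mathsf S$ is defined, the tile follows by one step of $M$ from the tiles at $p\mathsf{SW}$, $p\mathsf S$ and $p\mathsf{SE}$. A missing cell counts as a headless blank.

In particular, a head that walks off the eastern end of a row disappears.

### 4.3 Every board has a certificate

Greedily color the subgraph of non-void vertices so that distinct vertices within distance 8 get different colors. This subgraph has degree at most 3, so each vertex conflicts with at most 765 others. If (F2) holds at $p$ and (F1) does not, both relevant walks lie in this subgraph. Hence every faulty cell is now visibly faulty.

For horizontal $X$, set $\beta_X(p)=1$ exactly when the sequence $p,pX,pX^2,\dots$ never ends or meets a faulty cell. For vertical $Y$, set $\beta_Y(p)=1$ exactly when $p,pY,pY^2,\dots$ never ends or meets a cell with a nonzero horizontal bit. These bits can be computed in polynomial time, and they satisfy (R1) and (R2).

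**Lemma 1.** *The cells with $\beta_{\mathsf N}=\beta_{\mathsf S}=0$ are partitioned into finite rectangular arrays. In each array the directions act as on a grid, and are undefined where they would leave it.*

*Proof.* Let $p$ be such a cell. Both vertical sequences from $p$ are finite. From each of their cells, both horizontal sequences are finite and contain no faulty cell.

At a cell where (F1) fails, any defined step is undone by the opposite step. So the vertical sequences join into a column $q_0,\dots,q_{h-1}$, and each $q_j$ lies in a finite row of non-faulty cells.

Suppose a cell $q$ of row $j$ has a northern neighbor, and $qX$ is defined for a horizontal $X$. Since (F2) fails, $qX\mathsf N=q\mathsf NX$. Propagating from $q_j$, we see that $\mathsf N$ maps row $j$ into row $j+1$ for $j<h-1$, and commutes with horizontal steps. In the same way, $\mathsf S$ maps row $j+1$ into row $j$. These maps are inverse to each other, so the rows have equal lengths and are aligned.

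If any cell of the top row had a northern neighbor, propagation would give one to $q_{h-1}$, which has none. The bottom row is symmetric. The cells of the array are distinct, because their coordinates are the numbers of available western and southern steps. Finally, every cell of the array has all four bits zero and generates the same array. □

For each array, read $x$ from the letters of its bottom row and query $\Pi$ for a solution $y$. Consider the run of $M$ whose input track holds those letters and whose guess track holds $y$, both padded with $\#$. This run never rejects.

Write the initial configuration, cut to the width of the array, in the bottom row. Fill in the other rows by (R3). They follow the run until the head leaves the array, and contain no head afterwards. So (R3) holds. Choose all remaining label entries arbitrarily. This proves the first part of Proposition 1.

### 4.4 Certificates of a wall

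No cell of a wall is faulty. By induction from the borders, (R1) forces all horizontal bits to be zero, and (R2) then does the same for the vertical bits. Thus (R3) applies at every cell.

Take $m(n)=t(n)+n+2$. The rows then contain a complete run of $M$ on $x$, and the head never leaves the wall. The run does not reject, so the guess track of the bottom row holds a solution. □

## 5 From local certificates to Nash equilibrium

We now prove Theorem 1. Fix the rule given by Proposition 1.

### 5.1 The game

**Workers** A worker has a *stage* in $\mathbb Z_3$ and a *role*. In stage 0 the role is NOR, LOW or HIGH. In stages 1 and 2 it is NOR. Together with the guards, this gives 23 kinds.

A worker's actions are 0, 1 and *claim*. Her *inputs* are the neighboring workers of the preceding stage. When she and an input both play bits, she receives the following payoff from that edge.

| Role | Nonzero payoffs, indexed by (own bit, input bit) |
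|---|---|
| NOR | $(0,1)\mapsto1,\quad(1,0)\mapsto1/3$ |
| LOW | $(1,1)\mapsto1,\quad(0,0)\mapsto1/2$ |
| HIGH | $(1,1)\mapsto1/2,\quad(0,0)\mapsto1$ |

**Guards** A guard chooses a *declaration* $k\in\{0,1,2\}^{\mathbb Z_3}$. It describes the status "void" if some $k_a=2$, and the status $\{a:k_a=1\}$ otherwise. She also either *passes* or *claims* an allowed view whose root has her kind and her declared status.

If she has $n_a$ edges of class $a$, she receives

$$\frac1{12}\sum_{a\in\mathbb Z_3}k_a(2n_a-k_a). \tag{1}$$

This is a term depending only on her own action plus a sum over her edges. Its unique maximizer is the *truthful* declaration $k_a=\min\{n_a,2\}$. Any other declaration loses at least $1/12$.

**Fines** A claiming player $v$, whether worker or guard, pays a fine of 1 for each neighbor $w$ such that either

- $w$ does not claim; or
- the edge $vw$ has a class $a$, the declared status of $v$ is not void, and the view of $w$ does not continue that of $v$ along $a$.

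There are no other payoffs. All table entries lie in $[-1,1]$.

### 5.2 An exact equilibrium on every graph

Given an instance, form the board consisting of its guards and the edges that have a class. Declare a vertex void exactly when it has two edges of the same class. Compute a certificate by Proposition 1.

Let every worker claim. Let every guard declare truthfully and claim her true view. Nobody pays a fine. Each guard maximizes (1), so she is best responding. Each worker gets 0, and would also get 0 from either bit. This proves the first part of Theorem 1.

### 5.3 The hard instances

Given an input $x$ of $\Pi$, reduce it to a Pure-Circuit instance as in Section 3.1.

Replace each node $u$ by a path of workers $u,u',u''$ of stages 0, 1 and 2. Join $u''$ to the outputs of the gate that reads $u$. Give the output of a NOT or NOR gate the role NOR. Give the two outputs of a PURIFY gate the roles LOW and HIGH.

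The resulting graph is bipartite, has degree at most 3, and each $u'$ has degree 2. In each connected component, join one such $u'$ to the vertex $L(0,0)$ of a new copy of $W(x,m(|x|))$. The graph remains bipartite with degree at most 3.

Fix an $\epsilon$-approximate equilibrium with $\epsilon=1/100$. Let $q_v$ be the probability that $v$ claims.

**Lemma 2.** *Every player's expected fine is at most $\epsilon$, and every guard is untruthful with probability at most $12\epsilon$. In each component, either all $q_v\ge1-2\epsilon$ or all $q_v\le2\epsilon$.*

*Proof.* A guard can avoid all fines and maximize (1) by passing truthfully. A worker can replace her claim by a bit, which has nonnegative payoff. These deviations give the first two bounds.

In particular, $q_v(1-q_w)\le\epsilon$ on every edge. If some $q_v\ge1/2$, then $q_w\ge1-2\epsilon$ for its neighbors, and this spreads to the whole component. Otherwise all $q_w<1/2$, and the same inequality gives $q_v\le2\epsilon$. □

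**Lemma 3.** *If all $q_v\ge1-2\epsilon$ in a component, we can extract a certificate for its wall.*

*Proof.* The *core* of a view is its restriction to words of length at most 3. A truthful claim predicts the core of each neighboring guard.

Let $w$ be a guard, and let $v$ be a neighboring guard. The probability that $v$ makes a truthful claim is at least $1-14\epsilon>1/2$. The players randomize independently, so one of these claims is fined on the edge $vw$ with probability at most $2\epsilon$. Hence $w$ claims a view with one particular core with probability at least $1-2\epsilon$. Call this her *dominant* core.

For any guard $v$, consider three events:

- She does not claim a view with her dominant core. This has probability at most $2\epsilon$.
- She is untruthful. This has probability at most $12\epsilon$.
- She makes a truthful claim that mispredicts a neighbor's dominant core. Such a claim has expected fine at least $1-2\epsilon$, so this has probability at most $2\epsilon$.

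Since $16\epsilon<1$, some action of $v$ avoids all three events. Choose one for each guard and apply Fact 1. □

**Lemma 4.** *If all $q_v\le2\epsilon$, we can extract a solution of the Pure-Circuit instance.*

*Proof.* Give a worker the value $b\in\{0,1\}$ if she plays $b$ with probability at least $0.95$. Otherwise give her the value $\bot$. A claim is never better than either bit. So if one bit beats the other by at least $1/5$, she plays it with probability at least $1-5\epsilon=0.95$.

Consider a NOR worker, who has one or two inputs. If all have value 0, bit 1 wins by at least $0.95/3-0.05>1/5$. If one has value 1, bit 0 wins by at least $0.95-0.05/3-1/3>1/5$.

Consider a LOW and a HIGH worker whose common input plays the two bits with probabilities $p_0,p_1$. Their advantages for bit 1 are $p_1-p_0/2$ and $p_1/2-p_0$, respectively. If the input has a value in $\{0,1\}$, both copy it. In general $p_0+p_1\ge0.98$. If $p_1\ge p_0$, the LOW worker prefers 1 by at least $0.245$. Otherwise the HIGH worker prefers 0 by at least $0.245$.

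Thus $u''$ has the value of $u$ whenever that value is in $\{0,1\}$, and every gate is satisfied with the nodes $u''$ as inputs. Replacing an input value by $\bot$ only weakens a gate's constraint. So the values of the stage-0 workers form a solution. □

If some component falls under Lemma 3, Proposition 1 gives a solution for $x$. Otherwise Lemma 4 gives a Pure-Circuit solution, which maps back to a solution for $x$. This completes the proof of Theorem 1. □

## 6 Consequences for classification

*Proof of Corollary 1.* Let the degrees $4,\dots,26$ stand for the 23 kinds. All other degrees stand for an *inert* kind, which has one action and neither receives nor causes any payoff.

A player now declares $d\in\{0,\dots,27\}$ and chooses an action of the corresponding kind. She receives $60d(2\deg(v)-d)$, plus the original payoff computed from the declared kinds. The original payoff has absolute value at most $1+\deg(v)$. Hence every action with $d\ne\min\{\deg(v),27\}$ is worse by at least 1 than every truthful action.

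To find an exact equilibrium, delete the inert vertices, apply Theorem 1, and have everyone declare truthfully.

For hardness, attach leaves to each vertex of a hard instance until its degree encodes its kind. In an $\epsilon'$-approximate equilibrium, each false declaration has total probability at most $\epsilon'$. Replacing these actions by truthful ones gives an $O(\epsilon')$-approximate equilibrium of the original instance, with an absolute implied constant. Finally, divide all payoffs by an absolute constant to bring them into $[-1,1]$. □

*Proof of Corollary 2.* It suffices to find an intermediate problem in PPAD, which we do by Ladner's method. Let $\Pi_f$ be Pure-Circuit on inputs of length $n$ with $f(n)$ even, and trivial on other inputs.

Set $f(0)=0$. Let $f(n+1)=f(n)+1$ if $n$ steps of exhaustive search find a witness for the current requirement, and let $f(n+1)=f(n)$ otherwise. The search uses only values of $f$ already defined. The witnesses are as follows.

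- For $f(n)=2i$: an input on which the $i$-th clocked polynomial-time algorithm fails to solve $\Pi_f$.
- For $f(n)=2i+1$: an input and valid $\Pi_f$-answers on which the $i$-th clocked oracle algorithm fails to solve Pure-Circuit.

Then $f(n)$ is computable in time polynomial in $n$, so $\Pi_f\in$ PPAD.

If $f$ stabilizes at an even value, then $\Pi_f$ is in FP and agrees with Pure-Circuit on all long inputs. If it stabilizes at an odd value, then Pure-Circuit reduces to an eventually trivial problem. Both cases give PPAD = FP. So every requirement is met, and we apply Theorem 1 to $\Pi_f$. □

*Proof of Corollary 3.* Given a machine $N$, let $\Pi_N$ be Pure-Circuit on those inputs $x$ for which $N$ halts within $|x|$ steps, and trivial elsewhere. Define $\Pi'_N$ by exchanging the two cases.

If $N$ halts, $\Pi_N$ is PPAD-complete and $\Pi'_N$ is in FP. If $N$ does not halt, the reverse holds. The corresponding games are computable from $N$. An enumeration of either set in the statement would therefore enumerate the non-halting machines. □

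*Proof of Corollary 4.* Write $\epsilon_j=10^{-4j}$. Use $r$ separate families of guard kinds, where family $j$ follows the rule for $\Pi_j$. Edges between different families have no class.

A guard of family $j\ge2$ has an additional move, the *bluff*. It counts as a claim and costs $\epsilon_{j-1}$. Neither she nor her neighbors are fined for a mismatch of views involving a bluff.

To find an $\epsilon_j$-approximate equilibrium, let the families above $j$ bluff, and treat the others as in Section 5.2. This needs only queries to $\Pi_j$.

For hardness, use the instances of Section 5.3 with walls of family $j$. In an $\epsilon_j$-approximate equilibrium, each guard bluffs with probability at most $10^{-4}$. Replacing bluffs by passes increases each regret by at most $12\cdot10^{-4}$. The result is a $(1/100)$-approximate equilibrium of the game for $\Pi_j$. □

## 7 Bayesian games with arbitrary priors

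In this section we prove Theorem 2. We keep the kinds and the rule from Section 5.

### 7.1 Announcements and tests

A worker has a single possible *announcement*. A guard's announcement consists of:

- a *name* from a set of size $10^8$;
- a set of names that she *reports*;
- a set of classes that she calls *lost*;
- an allowed view whose root has her kind.

For a type $v$, an *$a$-opponent* is an opposing type whose kind has class $a$ with hers. Let $m_a(v)$ be the probability, under $P_v$, of meeting an $a$-opponent. Every type must pass test (T0), and guards must pass all four tests.

- **(T0)** The opponent makes an announcement with probability at least 1.
- **(T1)** A name is reported exactly when the opponent announces it with probability at least $0.31$.
- **(T2)** Class $a$ is lost exactly when $m_a\ge0.6$, or the $a$-opponents reporting one's own name have probability less than $0.32$.
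- **(T3)** The root is void exactly when some $m_a\ge0.6$. If it is not void, then for each class $a$:
  - If $a$ is in its status, the $a$-opponents whose views continue one's own along $a$ have probability at least $0.3$.
  - Otherwise, either $a$ is lost, or the $a$-opponents who call $a$ lost have probability at least $0.3$.

Given one's own announcement, each test is a Boolean combination of comparisons $P_v(C)\ge\theta$. Here $C$ is a set of pairs (kind, announcement), and $\theta\in\{0.3,0.31,0.32,0.6,1\}$.

### 7.2 The game

An action is a pair $(y,z)$. The point $y$ lies in a unit cube with one coordinate for each announcement and one coordinate $t_{C,\theta}$ for each comparison. The number $z\in[0,1]$ plays the part of a worker's probability of bit 1.

A vertex of the first cube is *valid* for a kind if it selects exactly one announcement of that kind, and this announcement passes the tests when the bits $t_{C,\theta}$ are taken as the outcomes of the comparisons. Define

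$$q=\max\{0,\ 1-2\operatorname{dist}_\infty(y,\text{valid vertices})\}.$$

When $q>0$, we say that the type *claims*. The nearest valid vertex is then unique, and determines an announcement $s$. The payoff is

$$\sum_{C,\theta}t_{C,\theta}\Bigl(q'\,\mathbf 1[(\kappa',s')\in C]-\theta\Bigr)+(1-q')\operatorname{work}(z,z'). \tag{2}$$

The product involving $s'$ is zero when $q'=0$. The function $\operatorname{work}$ is the bilinear extension of the worker table when the opponent has the kind of an input, and is zero otherwise. The payoff is continuous, piecewise polynomial, and affine in $(y,z)$.

### 7.3 An exact equilibrium for every prior

Give every type a name, although only guards announce theirs. Call a type $v$ *good* if

$$\mathbb E_{w\sim P_v}\Bigl[P_w\{v'\ne v:\ v'\text{ has the name of }v\}\Bigr]\le10^{-4}. \tag{3}$$

On a finite type space, we can make every type good. Order the types and put $Q(v,v')=\sum_wP_v(w)P_w(v')$. In a forward pass, give each $v$ one of $10^4$ symbols, minimizing its $Q$-weight to earlier types with the same symbol. In a backward pass, do the same for later types. The name is the pair of symbols. Each row of $Q$ sums to 1, so (3) holds.

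Join opposing guards $v,w$ by a *link* if their kinds have a class and $P_v(w),P_w(v)\ge0.3$. Declare $v$ void when some $m_a(v)\ge0.6$. The links and void vertices form a board. Compute a certificate for it, and let each guard announce her true view. Set the reports and lost classes according to (T1) and (T2).

All the tests are now immediate, except for the last clause of (T3).

**Lemma 5.** *Suppose $v$ is good, has no link of class $a$, and does not call $a$ lost. Then there is a set of $a$-opponents, of $P_v$-probability at least $0.31$, in which every good type calls $a$ lost.*

*Proof.* The $a$-opponents who report the name of $v$ have probability at least $0.32$. By (3) and Markov's inequality, opponents who assign more than $0.01$ to other types with that name have probability at most $0.01$. Remove them. The remaining set has probability at least $0.31$, and each $w$ in it has $P_w(v)\ge0.3$.

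Let such a $w$ be good. There is no link, so $P_v(w)<0.3$. By (3) at $w$, type $v$ assigns at most $10^{-4}/0.3<0.01$ to other types with the name of $w$. Hence $v$ does not report that name.

Either $m_a(w)\ge0.6$, or the $a$-opponents reporting the name of $w$ have $P_w$-probability less than $0.6-0.3<0.32$. In both cases $w$ calls $a$ lost. □

Every type can therefore play a valid vertex with truthful comparison bits. Then $q=1$ everywhere, the work term in (2) vanishes, and every $t_{C,\theta}$ is optimal. This is an exact pure equilibrium.

### 7.4 The hard priors

Take the graph of Section 5.3. Attach worker leaves to the guards until each guard has degree 3. Assign the two sides of the bipartite graph to the two players, and let the prior be uniform on its edges. Consider a pure interim $\epsilon$-equilibrium with $\epsilon=1/400$.

If $v$ claims, her coordinate for (T0) exceeds $1/2$. The regret bound gives $\mathbb E_{P_v}[q']\ge1-2\epsilon$. Each neighbor has probability at least $1/3$, so each neighbor claims too.

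Suppose some guard claims. Then every guard of her wall does. For each of these guards, a comparison bit equal to 1 implies $P_v(C)\ge\theta-2\epsilon$. A bit equal to 0 implies $P_v(C)\le\theta+4\epsilon$. But $P_v(C)$ is a multiple of $1/3$, and every threshold other than 1 is more than $4\epsilon$ away from all such multiples. So the guards truly pass (T1)–(T3).

No guard announces a void root, since all $m_a\le1/3$. Adjacent guards report each other's names, so neither calls the class of their edge lost. By (T3), every announced status is correct, and the views continue each other along all edges. Fact 1 gives a certificate for the wall, and hence a solution of $\Pi$. This deduction used only the regret bounds of that wall's guards.

If no guard claims, nobody claims. The values $z$ then form a $3\epsilon$-approximate equilibrium of the workers' game. Since $3\epsilon<1/100$, the proof of Lemma 4 applies. This proves Theorem 2. □

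## 8 Undecidability of equilibrium existence

Given a machine $N$, let $M$ simulate $N$ on its scratch track and reject if $N$ halts. Use this $M$ in the rule of Section 4.2. Build the game of Section 7 with the following new workers.

A worker's kind is $(\ell,d,\sigma,U_1,U_2)$, where

$$\ell\in\{1,2\},\qquad d\in\mathbb Z_4,\qquad \sigma\in\{-1,1\},\qquad U_1,U_2\in\{-0.99,-0.97,\dots,0.99\}.$$

The last part of an action is now $z\in[-1,1]^2$. Between two workers with $d'=d+1$, set

$$\operatorname{work}(z,z')=z_{\ell'}\bigl(\sigma'z'_1z'_2-U_{\ell'}\bigr).$$

In all other cases the work term is zero. The game is computable from $N$, so Theorem 3 follows from the next two lemmas.

**Lemma 6.** *If $N$ does not halt, every type space has a pure ex ante $\epsilon$-equilibrium for every $\epsilon>0$.*

*Proof.* Fix $\gamma\in(0,1)$. We first find a Borel naming under which each player's types are good with probability at least $1-\gamma$.

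Draw two of that player's types independently, conditional on the opposing type. Their joint distribution is symmetric. The *cost* of a naming is the probability that the two types are distinct and have the same name.

Suppose the types that are not good have measure more than $\gamma$. By switching to her best name, each of them could lower the left side of (3) by at least $g=10^{-4}/2$. Put $\pi=\gamma g/6$. Choose a finite Borel partition so fine that the two sampled types are distinct and in the same part with probability at most $\pi$.

Select each part independently with probability $\pi$, and let the types in it that are not good switch. The expected change in cost is at most

$$-2\pi\gamma g+3\pi^2+3\pi^2=-\pi\gamma g.$$

The two error terms cover simultaneous switches in different parts and in the same part. Hence any naming whose cost is within $\pi\gamma g/2$ of the infimum has the required property.

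The link graph is Borel and has degree at most 3. A Borel graph of maximum degree $\Delta$ has a Borel coloring with $\Delta+1$ colors [KST99], so the coloring in Section 4.3 can be chosen Borel. The bits $\beta$ are Borel, and Lemma 1 holds with the same proof. Since $M$ never rejects, every array can be filled using an empty guess. This gives a Borel certificate.

Make announcements as in Section 7.3. By Lemma 5, a type passes all tests unless she is not good or assigns probability more than $0.01$ to types that are not good. These exceptions have measure at most $101\gamma$.

Let the exceptional types set the three comparison bits in the last clause of (T3) to 1. Every type now plays a valid vertex. Exceptional types have regret at most 3, and all others have regret 0. The ex ante regret is at most $303\gamma$. □

**Lemma 7.** *If $N$ halts, there are a type space and an $\epsilon>0$ with no pure ex ante $\epsilon$-equilibrium.*

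*Proof.* By the argument of Section 4.4, a sufficiently large wall has no certificate. Fix such a wall.

Let $\xi$ be a labeling of the infinite rooted binary tree by independent uniform triples $(\sigma,U_1,U_2)$. Write $\xi_1,\xi_2$ for its two subtrees. The worker types are the triples $(\xi,\ell,d)$. The kind of such a type consists of $\ell$, $d$ and the root label of $\xi$.

Join $(\xi,\ell,d)$ to its two *children* $(\xi_i,i,d+1)$, and to the vertex $L(0,0)$ of a private copy of the wall. Pad that copy with worker leaves so that its guards have degree 3. The prior draws $\xi$, uniform $\ell$ and $d$, and then a uniform edge among the two child edges, the attaching edge, and the edges of the padded copy. The parity of $d$ and the bipartition of the wall assign the types to the players.

A guard assigns probability $1/3$ to each neighbor. A type $(\xi,\ell,d)$ assigns $1/5$ to each child, $1/5$ to her wall, and $2/5$ to her parents.

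Suppose there are pure profiles whose ex ante regrets tend to zero. Below, $o(1)$ refers to this sequence. With probability $1-o(1)$, all guards of a given copy have regret at most $1/400$. By Section 7.4, none of them then claims. The attached worker would have regret at least $1/10$ if she claimed. Hence these workers claim with probability $o(1)$.

Write $F_{\ell,d}(\xi)=\sigma z_1z_2$ for the value determined by the action of $(\xi,\ell,d)$. Put

$$r_i=\operatorname{sgn}\bigl(F_{i,d+1}(\xi_i)-U_i\bigr),\qquad \operatorname{sgn}(0)=1.$$

When child $i$ does not claim, the coefficient of $z_i$ in the conditional payoff is $(F_{i,d+1}(\xi_i)-U_i)/5$. Since $U_i$ is independent of $\xi_i$, the numerator has absolute value at least $0.01$ with probability at least $0.99$. Thus $\mathbb E|z_i-r_i|\le0.02+o(1)$, and

$$\mathbb E\,|F_{\ell,d}-\sigma r_1r_2|\le0.04+o(1). \tag{4}$$

Obtain $\xi^t$ by resampling each node label of $\xi$ independently with probability $t$. Define

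$$C_{\ell,d}(t)=1-\mathbb E\,|F_{\ell,d}(\xi)-F_{\ell,d}(\xi^t)|,\qquad C(t)=\max_{\ell,d}|C_{\ell,d}(t)|.$$

These functions are continuous in $t$, because each $F_{\ell,d}$ is an $L^1$-limit of functions of finitely many labels. Also $C(0)=1$.

Consider the same quantity for the $\pm1$-valued function $\sigma r_1r_2$. It equals the expected product of the function's values at $\xi$ and $\xi^t$. If the root is resampled, this expectation is zero. If the root is kept, it factors as $\rho_1\rho_2$, where $\rho_i$ is the expected product of the two values of $r_i$.

A uniform $U_i$ separates two numbers $f,f'\in[-1,1]$ with probability within $0.01$ of $|f-f'|/2$. Hence $|\rho_i-C_{i,d+1}(t)|\le0.02$. Together with (4), this gives, uniformly in $t$,

$$C(t)\le(1-t)\,C(t)^2+0.04+0.08+o(1).$$

For a profile late enough in the sequence, $C(t)\le(1-t)C(t)^2+0.2$ for all $t$. Then $C(1)\le0.2$, so $C(t)=1/2$ for some $t$. At that point the inequality gives $0.5\le0.45$, a contradiction. □
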